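# Treatment effect variable importance can be easier to estimate than the treatment effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory for treatment effect variable importance measures (TE-VIMs) requires confounding to be controlled well enough to estimate the average treatment effect (ATE) at the root-$n$ rate. We show that this is unnecessary for a binary covariate that plays no part in treatment assignment. With $d$ confounders, smooth outcome contrasts and a covariate regression of smoothness above $d/4$, the TE-VIM is root-$n$ estimable if and only if three Hölder indices sum to at least $d/2$. The ATE needs two of them to reach this sum. Below the threshold we prove a minimax lower bound for all indices. We attain it, without logarithmic loss, when the indices are at most one, or when the confounder density is known and the two smallest indices agree. Parallel results hold for testing zero importance. For a constant interaction and common smoothness $\alpha<d/6$, the rate is $n^{-5\alpha/(4\alpha+d)}$, in place of the familiar $n^{-4\alpha/(4\alpha+d)}$.

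Keywords: Causal inference; Effect modification; Functional estimation; Minimax rates.

## 1 Introduction

Observational studies are often used to ask whether a marker, such as a genotype, identifies patients who respond differently to treatment. Treatment may depend on clinical history in complicated ways. The marker, however, is frequently assayed afterwards and was unknown to whoever chose the treatment.

Hines et al. (2022) measure the importance of covariates $X_s$ by the TE-VIM $\Theta_s=E[\{\tau(X)-\tau_s(X)\}^2]$. Here $\tau(X)=E(Y^1-Y^0\mid X)$ is the conditional average treatment effect (CATE) and $\tau_s(X)=E\{\tau(X)\mid X_{-s}\}$. Their condition (A1) asks that the product of the errors in the propensity score and outcome regression be $o_P(n^{-1/2})$. A condition of this kind also delivers root-$n$ estimation of the ATE. That is impossible when the Hölder indices of the two functions sum to less than half the dimension (Robins et al., 2009). The same sum governs minimax rates for the CATE (Kennedy et al., 2024; Hou and Li, 2026; Liu and Neykov, 2026).

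This raises a question: must we be able to estimate a treatment effect accurately in order to learn how much a variable modifies it? If the variable may influence treatment, we find that the same barrier applies. If it does not, the barrier can be passed, and the problem has its own minimax rate.

The reason is that $\Theta_s$ involves a third nuisance function, the law of $X_s$ given $X_{-s}$, whose error multiplies the other two. Adding its smoothness to the usual sum gives the correct root-$n$ threshold, but the wrong rate below that threshold. The optimal procedure adjusts for two nuisance functions at a fine spatial scale and for the third at a coarse one. Our matching lower bound couples perturbations across a logarithmic number of scales.

Section 2 gives the model, the procedures and the results, and Section 3 works through examples. Section 4 discusses related work. Proofs are in the Appendices.

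## 2 Methodology

### 2.1 Motivating the model

We observe $n$ independent copies of $(Y,A,B,W)$. The treatment $A$ and the marker $B$ take values in $\{0,1\}$, and $W\in[0,1]^d$. Let $X=(B,W)$ and let $s$ index $B$. We assume consistency and exchangeability given $X$. Write $\pi(W)=E(A\mid W)$, $q(W)=E(B\mid W)$ and, without restriction,
$$E(Y\mid A,B,W)=m(W)+Ag_1(W)+Bg_2(W)+AB\,\delta(W).$$
Then $\tau-\tau_s=(B-q)\delta$, so that $\Theta_s=E\{q(1-q)\delta^2\}$.

Fix $L\ge4$. Let $\|\cdot\|_\alpha$ be the Hölder norm of order $\alpha>0$, where order one means Lipschitz. The model $\mathcal M$ consists of the laws satisfying:

- **(B1)** $A$ and $B$ are independent given $W$.
- **(B2)** $|Y|\le L$, the density of $W$ lies in $[1/L,L]$, and $\pi,q\in[1/L,1-1/L]$.
- **(B3)** The norms $\|\pi\|_{\alpha_1}$, $\|q\|_{\alpha_2}$, $\|m\|_{\alpha_3}$, $\|g_1\|_\gamma$, $\|g_2\|_\gamma$ and $\|\delta\|_\gamma$ are at most $L$.

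The marker may be prognostic and may depend on the confounders. As in Kennedy et al. (2024), contrasts may be smoother than the baseline $m$. Our benchmark follows by adapting the construction of Robins et al. (2009).

**Proposition 1.** *Suppose $\alpha_1+\alpha_3<d/2$. The minimax mean absolute error for the ATE over $\mathcal M$ is at least a constant times*
$$n^{-2(\alpha_1+\alpha_3)/\{2(\alpha_1+\alpha_3)+d\}}.$$
*The same bound holds for $\Theta_s$ if (B1) is dropped and the conditions on $\pi$ are imposed at each level of $B$. Both bounds hold with $W$ uniform and $g_1,g_2,\delta$ constant.*

To see why (B1) helps, consider the estimator of Hines et al. with a fitted propensity score $\hat\pi(W)$ and with $\hat\tau-\hat\tau_s=(B-\hat q)\hat\delta$. The baseline error enters its remainder only through
$$2E\left[\frac{\hat\delta}{\hat\pi(1-\hat\pi)}(\pi-\hat\pi)(q-\hat q)(m-\hat m)\right].$$
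This is a product of three errors. We now determine how far that structure can be exploited.

### 2.2 Estimation of the CATE contrast

Take a small group of observations with nearby values of $W$. Choose weights $c^A_i,c^B_i,c^Y_i$ using only those values, and form
$$\tilde A=\sum_ic_i^AA_i,\qquad \tilde B=\sum_ic_i^BB_i,\qquad \tilde Y=\sum_ic_i^YY_i.$$
Let $\tilde\pi,\tilde q,\tilde m$ be the same three contrasts applied to $\pi,q,m$. Let $\tilde\varepsilon$ be the third contrast applied to $\varepsilon=Y-Ag_1-Bg_2-AB\delta$. By (B1), even when the contrasts share observations,
$$E(\tilde A\tilde B\tilde\varepsilon\mid W_1,\dots,W_n)=\tilde\pi\,\tilde q\,\tilde m.\tag{1}$$

The simplest example is $(A_0-A_1)(B_0-B_1)(\varepsilon_0-\varepsilon_2)$. Put $\ell=n^{-1/d}$. For $h\le\ell$ there are about $n^2h^d$ pairs within distance $h$. A fixed fraction of them have a third point within distance $\ell$, so the third adjustment costs nothing in rate. We use the close pair for the two smoothest functions.

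Accordingly, define
$$S=\alpha_1+\alpha_2+\alpha_3,\qquad \nu=\min_j\alpha_j,\qquad\sigma=S-\nu.$$
For a task whose rate without confounding is $n^{-\kappa}$, set
$$N=n^{\min\{1,\ (\sigma+S)/(\sigma+\kappa d)\}},\qquad r_n=N^{-\kappa},\qquad h=(N/n^2)^{1/d}.\tag{2}$$
Then $\ell^2\le h\le\ell$. Also $h^\sigma\ell^\nu\le r_n$, with equality when $S\le\kappa d$.

Appendix A constructs suitable contrasts under any one of the following conditions:

- **(C1)** $S\ge\kappa d$.
- **(C2)** $\max_j\alpha_j\le1$.
- **(C3)** The density of $W$ is known, and the two smallest $\alpha_j$ are equal.

Our lower bounds need none of these conditions, and hold even when $W$ is known to be uniform.

### 2.3 TE-VIM estimation

#### 2.3.1 Estimation of $\Theta_s$

**Theorem 1.** *Let $\gamma>d/2$, $\alpha_2>d/4$ and $\kappa=1/2$. Then*
$$\inf_{\hat\Theta_s}\sup_{\mathcal M}E|\hat\Theta_s-\Theta_s|\ \gtrsim\ r_n=\max\left\{n^{-1/2},\ n^{-(\sigma+S)/(2\sigma+d)}\right\},$$
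*and this rate is attained under any of (C1)–(C3). In particular, $\Theta_s$ is root-$n$ estimable over $\mathcal M$ if and only if $\alpha_1+\alpha_2+\alpha_3\ge d/2$.*

Since $\sigma\ge\alpha_1+\alpha_3$, this rate is polynomially faster than the bound of Proposition 1 whenever that bound applies. If $\alpha_2\ge d/2$, the TE-VIM is root-$n$ estimable however small $\alpha_1$ and $\alpha_3$ are.

The two side conditions do not concern confounding. The condition $\gamma>d/2$ is the smoothness needed to estimate a CATE at rate $o_P(n^{-1/4})$ in a randomized trial, as in (A2) of Hines et al. The condition on $\alpha_2$ reflects the usual threshold for quadratic functionals (Bickel and Ritov, 1988), which arises because $\Theta_s$ contains $q^2$.

#### 2.3.2 Importance testing

At zero importance the influence curve of $\Theta_s$ vanishes, and the relevant question is how small an importance can be detected. No condition on $\alpha_2$ is needed here.

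**Theorem 2.** *Let $\gamma>d/4$ and $\kappa=2\gamma/(4\gamma+d)$. For each $\epsilon\in(0,1)$ there are $c,C>0$ such that the following hold over $\mathcal M$ for large $n$.*

1. *For every test of $\Theta_s=0$ against $\Theta_s\ge cr_n^2$, the two worst-case error probabilities sum to at least $1-\epsilon$.*
2. *Under any of (C1)–(C3), there is a test of $\Theta_s=0$ against $\Theta_s\ge Cr_n^2$ for which they sum to at most $\epsilon$.*

An observational study therefore achieves the detection rate of a randomized trial exactly when $S\ge2\gamma d/(4\gamma+d)$.

#### 2.3.3 Estimation of a constant interaction

**Theorem 3.** *Let $\kappa=1/2$, and consider the submodel in which $g_1,g_2,\delta$ are unknown constants. For all $\alpha_1,\alpha_2,\alpha_3>0$, the minimax mean absolute error for $\delta$ is at least of order $r_n$. This rate is attained under any of (C1)–(C3).*

With common smoothness $\alpha<d/6$, we have $r_n=n^{-5\alpha/(4\alpha+d)}$. Substituting a sum of three indices into Proposition 1 would suggest the faster rate $n^{-6\alpha/(6\alpha+d)}$, which is thus unattainable.

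#### 2.3.4 Algorithm

The procedure uses a fixed number of independent subsamples, each of Poisson size with mean proportional to $n$.

1. Divide $[0,1]^d$ into $M\asymp r_n^{-d/\gamma}$ equal cubes, called *bins*, and put $R=N/M$. Divide the bins into *cells* of side $\asymp\ell$. In each usable cell (Appendix A.1), form the three contrasts about an anchor point $W_0$.
2. In each bin, let $\phi$ be a basis of the polynomials of a fixed degree $p\ge\max(\gamma,\alpha_1,\alpha_2,\alpha_3)$, orthonormal for the uniform law on the bin. Put $x_i=(A_i,B_i,A_iB_i)^\top\otimes\phi(W_i)$ and $z=(\tilde A,\tilde B,\tilde A\tilde B)^\top\otimes\phi(W_0)$. Summing over usable cells, compute
$$\hat\Gamma=R^{-1}\sum z\Big(\sum_ic_i^Yx_i\Big)^{\top},\qquad\hat\xi=R^{-1}\sum z\tilde Y.$$
3. Do this on subsamples $0,\dots,k$, for a large constant $k$. Let $\hat\Gamma^-$ be $\hat\Gamma_0^{-1}$ if this exists with norm below a large constant, and zero otherwise. Starting from $\hat\vartheta_0=0$, iterate
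$$\hat\vartheta_j=\hat\vartheta_{j-1}+\hat\Gamma^-(\hat\xi_j-\hat\Gamma_j\hat\vartheta_{j-1}).$$
The third block of $\hat\vartheta_k$ gives the coefficients of $\hat\delta$ on the bin.
4. On fresh subsamples, obtain $\hat q$ by the same iteration. Use $M'\asymp\max(M,n^{d/(4\alpha_2)})$ cubes refining the bins, one term per observation, $z=x=\phi(W)$, response $B$ and $R=n/M'$.
5. Obtain independent copies $\hat\delta'$ and $\hat q'$. Let $\hat\Theta_s$ be the average of $(B-\hat q)(B-\hat q')\hat\delta\hat\delta'$ over a further fixed fraction of the data.

The test omits $\hat q$ and rejects when $T=\int\hat\delta\hat\delta'$ exceeds a large multiple of $r_n^2$. For Theorem 3, use Steps 1–3 with $M=1$ and $\phi=1$.

## 3 Worked examples

The table evaluates the results in four settings covered by (C1) or (C2), so the density of $W$ may be unknown and rough. The first two rows take $\gamma>d/2$.

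| Target | $d$ | $(\alpha_1,\alpha_2,\alpha_3)$ | Minimax rate | Lower bound for the ATE |
|---|---|---|---|---|
| $\Theta_s$ | 3 | $(1/4,1,1/4)$ | $n^{-1/2}$ | $n^{-1/4}$ |
| $\Theta_s$ | 3 | $(1/10,1,1/10)$ | $n^{-23/52}$ | $n^{-2/17}$ |
| constant $\delta$ | 6 | $(1,1,1)$ | $n^{-1/2}$ | $n^{-2/5}$ |
| constant $\delta$ | 10 | $(1,1,1)$ | $n^{-5/14}$ | $n^{-4/14}$ |

## 4 Related work and extensions

### 4.1 Interactions between independent exposures

It is known that independence of two exposures protects estimates of their interaction. Vansteelandt et al. (2008) obtain multiply robust estimators from products of residuals, and (1) is a local form of that idea. VanderWeele et al. (2012) give related results under unmeasured confounding. To our knowledge, the minimax consequences have not been studied. Jin et al. (2025) obtain higher-order remainders from a different assumption, namely non-Gaussian treatment noise independent of the confounders.

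### 4.2 Functional estimation

Close pairs were used by Robins et al. (2008), and products of independent undersmoothed fits by Newey and Robins (2018). Dobriban et al. (2026) and Hou and Li (2026) combine a close pair with more distant neighbours in order to remove polynomial trends from a second-order bias. We use this two-scale geometry to remove a third nuisance function. Mixing over signed bumps in testing problems is standard (Ingster and Suslina, 2003).

A cubic term does not by itself produce our exponent. The integral of the cube of a density has the same rate as the integral of its square (Kerkyacharian and Picard, 1996).

Below the threshold, when neither (C2) nor (C3) holds, we prove only the lower bound. We do not claim that it is sharp there. Rough designs are known to change related rates above smoothness one (Aronow and Lopatto, 2026).

## 5 Conclusion

A study may estimate the importance of a marker at the parametric rate even though it cannot do so for the average effect. This requires more than smoothness: by Proposition 1, the gain disappears if the marker is free to influence treatment. Our procedures use the smoothness indices and are designed to establish rates. Adaptation, efficient variance and non-binary markers are not treated here.

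## Appendix A. Upper bounds

Throughout, distances are in the supremum norm and $n$ is large. Implicit constants depend only on $d$, $L$ and the smoothness indices.

The Poisson subsamples fit inside the data except with exponentially small probability. We return zero on that event and truncate final estimates to the bounded range of the target. The event can then be ignored, and data in disjoint regions treated as independent.

### A.1 The contrasts

In the upper half of the unit cube, fix two families of $\binom{p+d}{d}$ small balls, all disjoint. Choose them so that one point from each ball of a family determines an interpolating polynomial of degree $p$, with bounded Lagrange weights. Copy the balls into every cell.

An *interpolation contrast* is the value at the anchor minus the value interpolated there from one family. It is $O(\ell^\alpha)$ for a function of smoothness $\alpha\le p$.

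- Under (C1), a cell is usable if it contains one point in each ball, an anchor in its lower half, and no other points. Use the first family for $A$ and $B$, and the second for $Y$.
- Under (C2), a cell is usable if it contains exactly three points, which can be labelled so that $|W_0-W_1|\le h$. Use the difference between points 0 and 1 for the two smoothest of $\pi,q,m$. Use the difference between points 0 and 2 for the other.
- Under (C3), divide the lower half into subcubes of side $\asymp h$. A cell is usable if it contains one point in each ball, two points in a common subcube, and no others. Label those two points 0 and 1 at random. Let $\mathcal K$ be the kernel of projection onto polynomials of degree $4p$, under the law of $W$ conditioned on that subcube. It is bounded by (B2). For the smoothest function $F$, use $F(W_0)-\mathcal K(W_0,W_1)F(W_1)$. For the other two, use interpolation contrasts from different families.

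In each case the cells are usable independently, with probability $\asymp nh^d$. The weights are bounded, and
$$\sum_ic_i^Ac_i^Y\ge1,\qquad\sum_ic_i^Bc_i^Y\ge1,\qquad\sum_ic_i^Ac_i^Bc_i^Y=1.\tag{3}$$

### A.2 Bias and variance of $\hat\delta$

In Theorems 1 and 2 we have $\kappa d<\gamma$. Hence, in all three theorems, $R$ is of the order of a positive power of $n$.

**Lemma 1.** *The restrictions of $\hat\delta$ to different bins are independent. With $\bar\delta=E\hat\delta$, for each fixed $j$ and each bin,*
$$\|\bar\delta-\delta\|_\infty\lesssim r_n,\qquad E\sup_{\rm bin}|\hat\delta-\bar\delta|^j\lesssim R^{-j/2}.$$

*Proof.* Independence follows from Poisson sampling. Fix a bin, and let $\Gamma=E\hat\Gamma$ and $\xi=E\hat\xi$. These are sums over $\asymp n/M$ cells of expectations conditional on usability, each with weight $\asymp M/n$. We call such sums *averages*.

Let $\vartheta$ hold the coefficients of the Taylor polynomials of $g_1,g_2,\delta$ on the bin. Up to $O(M^{-\gamma/d})=O(r_n)$, the three blocks of $\xi-\Gamma\vartheta$ are the averages $u_1,u_2,u_3$ of
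$$\tilde\pi\tilde m\,\phi(W_0),\qquad\tilde q\tilde m\,\phi(W_0),\qquad\tilde\pi\tilde q\tilde m\,\phi(W_0).$$
This follows as for (1).

Given the design, $E(\tilde AA_i)=c_i^A\pi_i(1-\pi_i)+\tilde\pi\pi_i$, where $\pi_i=\pi(W_i)$, and likewise for $B$. By (B1), the blocks $\Gamma_{12},\Gamma_{32}$ are averages of $\tilde\pi$ times bounded factors. Similarly, $\Gamma_{21},\Gamma_{31}$ are averages of $\tilde q$ times bounded factors. Put $e_\pi=\|\Gamma_{12}\|+\|\Gamma_{32}\|$ and $e_q=\|\Gamma_{21}\|+\|\Gamma_{31}\|$. We claim that
$$e_\pi+e_q\to0,\qquad e_q|u_1|+e_\pi|u_2|+|u_3|\lesssim h^\sigma\ell^\nu.\tag{4}$$
Under (C1) or (C2), this follows from the pointwise bounds on $\tilde\pi,\tilde q,\tilde m$.

Under (C3), the two interpolation contrasts are $O(\ell^\nu)$. Condition on the subcube and on the points in the balls. Averaging the contrast of $F$ over $W_1$ gives the projection residual of $F$ at $W_0$. This residual is $O(h^{\sigma-\nu})$ and is orthogonal to polynomials of degree $4p$.

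The factors multiplying it do not involve $W_1$. Replacing the other two functions by their Taylor polynomials on the subcube turns these factors into polynomials in $W_0$ of degree at most $4p$. The error is $O(h^\nu)$, and is $O(h^\nu\ell^\nu)$ in $u_3$. Thus $u_3=O(h^\sigma\ell^\nu)$. In each of $e_q|u_1|$ and $e_\pi|u_2|$, one factor is $O(h^\sigma)$ and the other is $O(\ell^\nu)$. This proves (4).

The same bounds show that the terms containing $\tilde\pi$ or $\tilde q$ in the diagonal blocks are $o(1)$. Also, $\pi$, $q$ and $\phi$ vary by $o(1)$ over a cell. By (3) and (B2), each diagonal block is within $o(1)$ of a positive definite matrix with eigenvalues bounded away from zero. So $\Gamma$ is block upper triangular up to $o(1)$, and $\|\Gamma^{-1}\|\lesssim1$.

Let $(P_1,P_2,P_3)$ be the last block row of $\Gamma^{-1}$. The identities
$$P_1\Gamma_{11}=-P_2\Gamma_{21}-P_3\Gamma_{31},\qquad P_2\Gamma_{22}=-P_1\Gamma_{12}-P_3\Gamma_{32}$$
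give $\|P_1\|\lesssim e_q$ and $\|P_2\|\lesssim e_\pi$. By (4), the third blocks of $\vartheta^*=\Gamma^{-1}\xi$ and $\vartheta$ differ by $O(r_n)$.

By Rosenthal's inequality, $\hat\Gamma-\Gamma$ and $\hat\xi-\xi$ are $O(R^{-1/2})$ in every fixed moment norm. If the cutoff in Step 3 is at least $2\|\Gamma^{-1}\|$, then $\|I-\hat\Gamma^-\Gamma\|\lesssim\|\hat\Gamma_0-\Gamma\|$ always. Now
$$\hat\vartheta_j-\vartheta^*=(I-\hat\Gamma^-\hat\Gamma_j)(\hat\vartheta_{j-1}-\vartheta^*)+\hat\Gamma^-(\hat\xi_j-\hat\Gamma_j\vartheta^*).$$
Induction shows that $\hat\vartheta_k-\vartheta^*$ is $O(R^{-1/2})$ in every fixed moment norm. By independence of the subsamples,
$$E\hat\vartheta_k-\vartheta^*=-E\{(I-\hat\Gamma^-\Gamma)^k\}\vartheta^*=O(R^{-k/2}).$$
This is $O(1/n)$ for a large enough constant $k$. ∎

### A.3 Upper bounds in Theorems 1–3

*Theorem 1.* The last paragraph of the preceding proof also applies to $\hat q$, whose $\Gamma$ is a well-conditioned Gram matrix. Thus $\bar q=E\hat q$ is within $O(n^{-1/4})$ of $q$. Its fluctuations are independent across cubes and are $O\{(M'/n)^{1/2}\}$ in every fixed moment norm. Therefore
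$$E\hat\Theta_s=E[\{q(1-q)+(q-\bar q)^2\}\bar\delta^2]=\Theta_s+O(r_n).$$

Decompose the variance by averaging first over the final sample, then over $\hat q,\hat q'$, and then over $\hat\delta,\hat\delta'$. The three contributions are of order $1/n$, $(1/M')(M'/n)$ and $1/(MR)$. Their sum is $O(1/N)=O(r_n^2)$.

*Theorem 2.* We have $ET=\int\bar\delta^2$. Summing over bins,
$$\operatorname{var}T\lesssim\frac1{MR^2}+\frac{ET}{MR}\lesssim r_n^4+r_n^2\,ET.$$
Under the null, $ET\lesssim r_n^2$. In general, $(ET)^{1/2}\ge(\Theta_s/L)^{1/2}-O(r_n)$. Chebyshev's inequality gives the claim.

*Theorem 3.* There is no approximation error, and Lemma 1 applies with $R=N$. ∎

## Appendix B. Lower bounds

### B.1 Reduction to two priors

Let $W$ be uniform and let $M\asymp N^{2-4\kappa}$. If $\kappa<1/2$, let $\psi_t$ be a rescaled copy of a fixed smooth nonzero bump, with values in $[0,1]$ and support in the central half of bin $t$. If $\kappa=1/2$, take $M=1$ and $\psi_1=1$. Put $\rho=cr_n$ for a small constant $c$. Implicit constants do not depend on $c$.

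Suppose first that $S\ge\kappa d$. Take $\pi=q=1/2$ and $Y=\pm1$ with mean $AB\delta(W)$. The two choices $\delta=1/2$ and $\delta=1/2+cn^{-1/2}$ give the bounds in Theorems 1 and 3. For Theorem 2, compare $\delta=0$ with $\delta=\rho\sum_t\eta_t\psi_t$, where the $\eta_t$ are independent uniform signs. If $\delta'$ is an independent copy, then
$$1+\chi^2=E\Big(1+\tfrac14\int\delta\delta'\Big)^n\le\exp\{O(n^2\rho^4/M)\}=\exp\{O(c^4)\}.$$

From now on $S<\kappa d$. Write $a=2A-1$, $b=2B-1$ and $y=Y\in\{-1,1\}$. Relative to the uniform law on $\{-1,1\}^3$, consider the conditional densities
$$f=(1+aF_1)(1+bF_2)\{1+y(F_3+ab\Delta)\},\tag{5}$$
where $F_1,F_2,F_3,\Delta$ are functions of $w$. These satisfy (B1), with
$$\pi=\tfrac12(1+F_1),\quad q=\tfrac12(1+F_2),\quad m=F_3+\Delta,\quad g_1=g_2=-2\Delta,\quad\delta=4\Delta.$$

**Lemma 2.** *Let $1/4<\kappa\le1/2$ and $S<\kappa d$. There are priors $\Pi_0,\Pi_1$ on (5) with the following properties.*

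1. *Uniformly on their supports, $\|F_j\|_{\alpha_j}\lesssim c^{1/3}$ and $\|F_j\|_\infty\to0$.*
2. *Under $\Pi_0$, $\Delta=0$. Under $\Pi_1$, $\Delta=-2\rho\sum_t\eta_t\psi_t$ with independent uniform signs.*
3. *The field $F_2$ has the same law under both priors, with dependence range $O(\ell)$.*
4. *The two mixture laws of the sample are within $O(c^2)+o(1)$ in total variation.*

The lemma gives all three lower bounds. For Theorem 2, we have $\|\Delta\|_\gamma\lesssim\rho M^{\gamma/d}\asymp c$ and $\alpha_3<\kappa d<\gamma$. So both priors are supported on $\mathcal M$. Moreover, $\Theta_s=4\int(1-F_2^2)\Delta^2$ is zero under $\Pi_0$ and of order $\rho^2$ under $\Pi_1$. For Theorem 3, $\delta$ is zero under $\Pi_0$ and $\pm8\rho$ under $\Pi_1$.

For Theorem 1, replace $Y$ by $Y+ab/4$, which preserves total variation. Then
$$\Theta_s=\tfrac14(1+4\Delta)^2\int(1-F_2^2).$$
By property 3, the integral has the same mean under both priors and has variance $O(1/n)=o(\rho^2)$. The values of $\Theta_s$ are thus separated by order $\rho$, with probability tending to one. An estimator whose risk is a small multiple of $\rho$ would contradict property 4.

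Sections B.2–B.5 prove Lemma 2. The perturbations are arranged so that the priors can be distinguished only through very close pairs and equally scarce triples.

### B.2 Construction of the priors

**Random fields.** Let $\chi_z$, $z\in\mathbb Z^d$, be translates forming a smooth nonnegative partition of unity, with $\chi_z$ supported within distance 1 of $z$. Let $\tilde\chi_z\in[0,1]$ be smooth translates that equal one within distance 2 of $z$ and vanish beyond distance 3. With independent uniform signs $\omega_z,\omega_z'$, put
$$U=\sum_z(\omega_z\chi_z+\omega'_z\tilde\chi_z),\qquad V=\tfrac12\sum_z(\omega_z\tilde\chi_z+\omega'_z\chi_z).$$
Define $(U_r,V_r)(w)=(U,V)(6w/r)$. This pair has the same law as its negative, and its derivatives of order $j$ are $O(r^{-j})$. Points more than $r$ apart depend on disjoint sets of signs.

The kernel $K_r(w,w')=E\{U_r(w)V_r(w')\}$ is symmetric and takes values in $[0,1]$. It equals one at distances up to $r/6$ and vanishes beyond distance $r$.

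**Scales.** Define $H\asymp\ell$ by $n(2H)^d=e^{-3}$. Choose an integer $J\asymp\log n$ such that $h_0=6^{-5J-3}H\asymp h$, and put
$$h_k=6^{2k}h_0,\qquad H_k=6^{-3k}H.$$
Then $h_{k+1}\le H_k/6$ for $0\le k\le J$, with equality at $k=J$.

**Blocks.** A *link* of level $k\in\{0,\dots,J\}$ and a *base* are, respectively, the triples of fields
$$\big(U_{h_k}+U_{h_{k+1}},\ (V_{h_k}-V_{h_{k+1}})U_{H_k},\ V_{H_k}\big),\qquad\big(U_{h_J},\ V_{h_J}U_{h_{J+1}},\ V_{h_{J+1}}\big).$$
We call both *blocks*. Pairs at different scales or in different blocks are independent. Changing the signs of any two components of a block preserves its law.

Write $D_k=K_{h_k}-K_{h_{k+1}}$. The expected product of the three components, evaluated at $w_1,w_2,w_3$, is respectively
$$G_k=D_k(w_1,w_2)K_{H_k}(w_2,w_3),\qquad G_*=K_{h_J}(w_1,w_2)K_{h_{J+1}}(w_2,w_3).$$

For each cyclic rotation $(i_1,i_2,i_3)$ of $(1,2,3)$, take one link of each level and one base. Add their components to $F_{i_1},F_{i_2},F_{i_3}$ with *amplitudes*
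$$\theta h_k^{\alpha_{i_1}},\qquad\theta h_k^{\alpha_{i_2}},\qquad\theta H_k^{\alpha_{i_3}},$$
using $k=J$ for the base. Choose $\theta$ separately for each block, so that the product of its amplitudes is $\rho/2$ for links with $k<J$, $\rho/6$ for the last link, and $\rho/3$ for the base.

Since $\sigma\ge2\nu$,
$$h_k^{\alpha_{i_1}+\alpha_{i_2}}H_k^{\alpha_{i_3}}\ge h_k^\sigma H_k^\nu\ge6^{k\nu}h_0^\sigma H^\nu\asymp6^{k\nu}r_n.$$
Thus $\theta^3\lesssim c\,6^{-k\nu}$, and the Hölder norms of the contributions sum to $O(c^{1/3})$.

The expected product of the three summed fields at $w_1,w_2,w_3$ is
$$G=\rho\sum_{\rm rotations}\Big(\tfrac12\sum_{k<J}G_k+\tfrac16G_J+\tfrac13G_*\Big).$$
Suppose two arguments equal $w$ and the other equals $w'$. The coarser kernel in each block equals one wherever the finer kernels are nonzero. So the rotations of $G_k$ sum to $2D_k(w,w')$, and those of $G_*$ sum to $(2K_{h_J}+K_{h_{J+1}})(w,w')$. The sum telescopes:
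$$G(w,w,w')=G(w,w',w)=G(w',w,w)=\rho K_{h_0}(w,w').\tag{6}$$

Take two independent copies $\iota=1,2$ of this whole collection of blocks. Multiply the contribution of copy $\iota$ to $F_3$ by $\lambda_\iota=\sum_t\eta_{\iota t}\psi_t$. Denote the resulting totals by $\bar F_1,\bar F_2,\bar F_3$.

Under $\Pi_0$, set $(\eta_{1t},\eta_{2t})=(1,-1)$. Under $\Pi_1$, let $\eta_{1t}=\eta_{2t}$ be uniform signs, independent across bins.

**Correctors.** Give each copy two further independent pairs $(U,V)$ and $(U',V')$ of scale $h_0$, with amplitudes
$$\epsilon_1=c^{1/3}h_0^{\alpha_1},\qquad\epsilon_2=c^{1/3}h_0^{\alpha_2},\qquad\epsilon_3=\rho/(\epsilon_1\epsilon_2).$$
This *corrector* adds $\epsilon_1U$ to $F_1$, $\epsilon_2U'$ to $F_2$ and $-\lambda_\iota\epsilon_1\epsilon_2\epsilon_3$ to $\Delta$. To $F_3$ it adds
$$\lambda_\iota\epsilon_3\big[\{\epsilon_1\bar F_1+(1-\bar F_1^2)V\}\{\epsilon_2\bar F_2+(1-\bar F_2^2)V'\}-VV'\big].\tag{7}$$

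We have $\epsilon_3\asymp c^{1/3}h^{\alpha_3}(\ell/h)^\nu$, and the sum $\Sigma$ of all amplitudes is $O(\ell^\nu)$. On expanding the bracket in (7), the leading term $VV'$ cancels. Its derivatives of order $j$ are therefore $O(\ell^{2\nu}h^{-j})$. Hence (7) has $\alpha_3$-norm $O\{c^{1/3}(\ell^3/h)^\nu\}$, which tends to zero. Properties 1–3 follow.

Let $E^*$ average over the corrector fields. At any point,
$$E^*[(1+aF_1)\{\epsilon_1\bar F_1+(1-\bar F_1^2)V\}]=\epsilon_1(a+\bar F_1),\qquad E^*[(1+aF_1)V]=\epsilon_1a,$$
and likewise for $b$. Also $E^*[(1+aF_1)(1+bF_2)ab]=(a+\bar F_1)(b+\bar F_2)$. Substitution in (5) gives
$$E^*f=(1+a\bar F_1)(1+b\bar F_2)(1+y\bar F_3)+\Delta\,aby.\tag{8}$$

### B.3 The likelihood of a cluster

Join design points at distance at most $H$, and call the connected components *clusters*. Let $\mathcal E$ be the event that every cluster has fewer than $k_n=\lceil\log n\rceil$ points. Counting spanning trees gives
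$$P(\mathcal E^c)\le\binom n{k_n}k_n^{k_n-2}(2H)^{d(k_n-1)}\le ne^{3-2k_n}\to0.$$

Fix a design in $\mathcal E$. Given the $\eta_{\iota t}$, the mixture likelihood factorizes over clusters. A cluster meeting no bump has the same likelihood under both priors. Since $H\log n=o(M^{-1/d})$, a cluster meeting the support of $\psi_t$ lies inside bin $t$.

For such a cluster, drop the index $t$. By symmetry between the copies, its likelihood has the form
$$\mathcal L=E\prod_if(a_i,b_i,y_i\mid W_i)=\mathcal L_0+(\eta_1+\eta_2)\mathcal L_1+\eta_1\eta_2\mathcal L_2.$$
Negating all $y_i$ is equivalent to negating both signs. So $\mathcal L_1$ is odd in $y$, while $\mathcal L_0$ and $\mathcal L_2$ are even.

Regard $\mathcal L$ as a polynomial in all the amplitudes. It is unchanged on negating any two amplitudes of one block. The same holds for a corrector, by negating $(U,V)$, $(U',V')$ or both. In every monomial, the three exponents of each block or corrector therefore have equal parity.

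The sign $\eta_\iota$ multiplies exactly the $F_3$-amplitudes of copy $\iota$. Each monomial of $\mathcal L_1$ is thus divisible by the full amplitude product of some block or corrector. Each monomial of $\mathcal L_2$ is divisible by two such products, one from each copy. The part of $\mathcal L_1$ of degree three is
$$Q=\sum_{i,j,l}\{G(W_i,W_j,W_l)-\rho\,\mathbb I(i=j=l)\}\,\psi(W_l)\,a_ib_jy_l.$$

Each factor $f$ has constant term one, bounded degree and bounded coefficients. So $\mathcal L$ is dominated coefficientwise by $\exp(Ck_n\Sigma)$. If $\mathfrak m$ is a product of $j$ distinct amplitudes, the monomials divisible by it contribute at most $(Ck_n)^j\,\mathfrak m\,e^{Ck_n\Sigma}$. Omitting $\mathfrak m$ itself replaces the last factor by $e^{Ck_n\Sigma}-1$.

There are $O(\log n)$ full amplitude products, each at most $\rho$. Writing $\Lambda$ for a sufficiently large power of $\log n$, we obtain
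$$|\mathcal L-1|\le\Lambda\ell^\nu,\qquad|\mathcal L_1-Q|\le\Lambda\ell^\nu\rho,\qquad|\mathcal L_2|\le\Lambda\rho^2.\tag{9}$$

### B.4 Exact cancellation

Call a pair of distinct observations *rare* if $|W_i-W_j|\le h_0$. Call an ordered triple of distinct observations *rare at level* $k\le J$ if
$$|W_i-W_j|\le h_{k+1}\quad\text{and}\quad|W_j-W_l|\le H_k.$$
We show that a cluster without rare tuples has $\mathcal L_1=\mathcal L_2=0$.

First, $Q=0$ on such a cluster. Coefficients with a repeated index vanish by (6). The others vanish because of the supports of $G_k$ and $G_*$.

Next, the corrector fields are independent across the points, so (8) applies to each factor of $\mathcal L$. Expanding the resulting product never squares a variable. We may therefore calculate it in the commutative algebra generated by the $a_i,b_i,y_i$ with the formal relations $a_i^2=b_i^2=y_i^2=0$. In this algebra, (8) equals $\exp(a\bar F_1+b\bar F_2+y\bar F_3+\Delta aby)$. Independence of the blocks gives
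$$\mathcal L=\exp\Big\{\sum_i\Delta(W_i)a_ib_iy_i\Big\}\prod_\beta Z_\beta.$$
Here $Z_\beta$ is the expectation of $\prod_i(1+a_i\bar F_1)(1+b_i\bar F_2)(1+y_i\bar F_3)$ when only block $\beta$ is retained.

Let $\eta$ be the sign of the copy containing $\beta$. Let $\eta Q_\beta$ be the part of $Z_\beta$ of degree one in each of $a,b,y$. We claim that $Z_\beta\exp(-\eta Q_\beta)$ does not depend on $\eta$.

It suffices to check this on groups of points over which the block is independent. Indeed, $Z_\beta$ multiplies over such groups, and $Q_\beta$ adds because the fields are centred. In the absence of rare triples, a base splits the cluster into groups of at most two points. For a link of level $k$, points with a neighbour within $h_{k+1}$ form pairs, each more than $H_k$ from every other point. The remaining points form one further group. There are thus two cases.

*A group of at most two points.* By the sign symmetries, its factor is $1+Z'+\eta Q'$. Here $Q'$ has degree one in each of $a,b,y$. The term $Z'$ is free of $\eta$, and each of its monomials has degree two in at least one of $a,b,y$. With only two points, $Z'Q'=0$ and $Q'^3=0$. Hence
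$$(1+Z'+\eta Q')\exp(-\eta Q')=1+Z'-Q'^2/2,$$
which is free of $\eta$.

*The remaining group of a link.* Given $(U_{H_k},V_{H_k})$, the block is independent across these points. At each point its first two components have mean zero. So does their product, because $D_k(w,w)=0$. The factor therefore involves only the component $V_{H_k}$. It has no term containing all of $a,b,y$, and it is free of $\eta$ by the symmetry of $V_{H_k}$.

This proves the claim. It follows that $\mathcal L$ is a factor free of the signs, multiplied by $\exp\{(\eta_1+\eta_2)Q\}=1$. Thus $\mathcal L_1=\mathcal L_2=0$.

### B.5 Distance between the mixtures

Let $T_t$ count the rare tuples in bin $t$, giving weight one to pairs and weight $(k+1)^2$ to triples of level $k$. Since $n^3(h_{k+1}H_k)^d\lesssim N6^{-kd}$, we have $ET_t\lesssim N/M$.

Disjoint tuples are independent. On $\mathcal E$, the rare tuples overlapping a given rare tuple lie in its cluster, so their total weight is at most $\Lambda$. Therefore
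$$E(T_t^2\,\mathbb I_{\mathcal E})\lesssim(N/M)^2+\Lambda N/M.\tag{10}$$

Under $\Pi_0$, a cluster has likelihood $\mathcal L_*=\mathcal L_0-\mathcal L_2$, which is at least $1/2$ by (9). Under $\Pi_1$, given the sign $\eta$ of its bin, it has likelihood $\mathcal L_*+2\eta\mathcal L_1+2\mathcal L_2$. Define
$$I_t=4\sum\int\mathcal L_1^2/\mathcal L_*,\qquad I_t'=4\sum\int\mathcal L_2^2/\mathcal L_*.$$
The sums run over clusters meeting the support of $\psi_t$, and the integrals are over uniform signs $a_i,b_i,y_i$.

The monomials of $Q$ are orthonormal. Its coefficients with a repeated index are controlled by (6). For the others, apply the Cauchy–Schwarz inequality over levels, with weights $(k+1)^2$. This gives $\sum\int Q^2\lesssim\rho^2T_t$. By Section B.4, at most $T_t$ clusters contribute to $I_t$ or $I'_t$. So (9) yields
$$I_t\lesssim\rho^2T_t,\qquad I_t'\lesssim\Lambda^2\rho^4T_t.$$

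Both $\mathcal L_1$ and $\mathcal L_2$ integrate to zero, and $\int\mathcal L_1\mathcal L_2/\mathcal L_*=0$ by parity. Conditionally on the design, the chi-squared divergence between the mixtures therefore satisfies
$$1+\chi^2\le\prod_tE_{\eta,\eta'}\exp(\eta\eta'I_t+I_t')\le e^{\Xi},\qquad\Xi=\sum_t(I_t^2/2+I_t'),$$
where $\eta,\eta'$ are independent uniform signs. The conditional total variation is thus at most $(2\Xi)^{1/2}$. By (10),
$$E(\Xi\,\mathbb I_{\mathcal E})\lesssim\rho^4N^2/M+\Lambda^2\rho^4N\lesssim c^4+\Lambda^2N^{1-4\kappa}=c^4+o(1).$$
The design has the same law under both priors. Averaging over it proves property 4, and completes the proofs of Lemma 2 and Theorems 1–3. ∎

### B.6 Proof of Proposition 1

Now define $h$ by $n^2h^{d+2(\alpha_1+\alpha_3)}=1$, and put $\epsilon_j=ch^{\alpha_j}$. For $\eta=\pm1$, consider the random conditional densities
$$(1+a\epsilon_1U_h)\{1+\eta y\epsilon_3(V_h-\epsilon_1a)\}.$$
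These lie in $\mathcal M$ for small $c$, and have ATE $-2\eta\epsilon_1\epsilon_3$.

Form clusters at distance $h$. Since $nh^d$ is a negative power of $n$, their sizes are bounded by a constant with probability tending to one. A singleton has likelihood one. The likelihood of any other cluster is a polynomial in $(\epsilon_1,\eta\epsilon_3)$, with constant term one, that is invariant under negating both arguments. It therefore changes by $O(\epsilon_1\epsilon_3)$ when $\eta$ changes sign.

The expected number of such clusters is $O(n^2h^d)$. Hence the squared Hellinger distance between the two mixtures is
$$O(n^2h^d\epsilon_1^2\epsilon_3^2)+o(1)=O(c^4)+o(1).$$
This proves the first claim, as $\epsilon_1\epsilon_3$ has the stated order.

For the second claim, replace $a$ by $ab$ in the density, and then replace $Y$ by $Y+ab/4$. The distance between the mixtures is unchanged. Now $q=1/2$ and $\Theta_s=(1-4\eta\epsilon_1\epsilon_3)^2/4$, so the two values of $\Theta_s$ differ by order $\epsilon_1\epsilon_3$. ∎
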